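# POOLING PRODUCT PROPOSALS IS NEARLY OPTIMAL AMONG BLIND SAMPLERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider a target with weight ω relative to a product proposal on d coordinates. Call an update rule *blind* if, like the Independent Metropolis-Hastings algorithm, it uses a fixed number of proposals and remains valid whichever product distribution generated them. We show that one blind rule is nearly the best, for each target and each proposal separately, when cost is counted in proposals. This rule pools the current state with the proposals, coordinate by coordinate, and resamples among all recombinations. If some blind rule mixes from every starting point of positive weight with n proposals, then the pooled rule with 2n proposals per iteration mixes in O(log(2d) log(2dn)) iterations. No other assumption on ω is needed, and one factor log d is unavoidable. On finite spaces we also compare the relative entropy dissipated by the two rules from every initial distribution.

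*Key words and phrases:* Embedded hidden Markov model, Metropolis-Hastings algorithm, mixing time, Rao-Blackwellization, relative entropy, symmetry.

## 1. Introduction

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$ be a product of standard Borel spaces, let $\omega:\mathcal X\to[0,\infty)$ be measurable, and put $\mathcal X_+=\{\omega>0\}$. For a product probability measure $R$ with $0<R(\omega)<\infty$, write $\Pi_R(dx)=\omega(x)R(dx)/R(\omega)$. We can draw from one such measure $Q=Q_1\otimes\cdots\otimes Q_d$, and the target is $\Pi=\Pi_Q$. The Independent Metropolis-Hastings (IMH) algorithm moves from $x$ to a proposal $Y\sim Q$ with probability $\min\{1,\omega(Y)/\omega(x)\}$.

Atchadé and Perron (2005) ask how much can be gained by making better use of the same proposals. Building on Casella and Robert (1996) and Perron (1999), they average the estimator over permutations of the proposals, and they bound the improvement that such conditioning can give. We ask their question about the sampler itself. Among all ways of turning proposals into moves, which is the best?

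The IMH update never refers to $Q$. If it is fed with draws from another product measure $R$, it leaves $\Pi_R$ invariant. We call a rule with this property *blind*. Componentwise and block versions of the IMH algorithm are blind under any fixed scan. So are tempered transitions built from them, and conditional sequential Monte Carlo (Andrieu, Doucet and Holenstein (2010)) with the independent proposals $Q_j$. A blind rule may be nonreversible, and it may depend on $\omega$ in an arbitrary way.

With a product proposal, the permutations can act on each coordinate separately, and they can include the current state. This leads to the *pooled sampler* $P_m$. It draws $m$ proposals and forms the $(m+1)^d$ points whose coordinates are taken from the current state or from a proposal. It then selects one of these points with probability proportional to $\omega$. This is the embedded hidden Markov model update of Neal (2003) with independent pools. For $d=1$ it is iterated sampling importance resampling (Andrieu, Lee and Vihola (2018)).

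Write $\|\cdot\|$ for total variation distance. The mixing time of a kernel $M$ is
$$\tau(M)=\min\Big\{k\ge1:\ \sup_{x\in\mathcal X_+}\|M^k(x,\cdot)-\Pi\|\le\tfrac14\Big\}.$$
Let $n^*=n^*(\omega,Q)$ be the smallest total number of proposals with which some blind rule mixes. Our main result is that, whenever $n^*$ is finite,
$$n^*\ \le\ \min_m\, m\,\tau(P_m)\ \le\ C\,n^*\log(2d)\log(2dn^*).\tag{1.1}$$
Here and below, $C$ denotes an absolute constant. The comparison holds at the given pair $(\omega,Q)$, and the competing rule may be designed for that pair. Hard constraints, several modes and long-range interactions are all allowed.

The cost in (1.1) counts proposals only. A pooled step needs $O(dm^2)$ operations when $\omega$ is a product of pair factors along a chain or a tree, but it is computationally intractable for general $\omega$.

Several earlier results are related. Peskun (1973) and Tierney (1998) order reversible kernels by their Dirichlet forms and asymptotic variances. Through the spectral gap, such a comparison controls mixing times up to a factor $\log(1/\min\Pi)$, which is typically of order $d$. Comparable Dirichlet forms need not give comparable mixing times (Ding and Peres (2013)). Shin, Pang and Jun (2026) show that the IMH algorithm is minimax over bounded weights among procedures that return one of the proposals, a class that excludes recombination. Kuntz, Crucinio and Johansen (2022) study recombination as a variance reduction device. Anari, Liu and Vuong (2022) prove rapid mixing of a chain of the same kind as $P_m$ for strongly Rayleigh distributions. We know of no earlier comparison of the form (1.1).

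Section 2 describes the structure of blind rules and its consequences for variances. Section 3 contains the results on mixing times and entropy. All proofs are collected in Section 4.

## 2. Variance Reduction via Coordinatewise Symmetry

### 2.1. Blind rules

A *rule of cost* $n\ge1$ is a probability kernel $K(x,y;dx')$ from $\mathcal X\times\mathcal X^n$ to $\mathcal X$. Equivalently, it is a recursion $X'=F(X,U,Y_1,\dots,Y_n)$ with $U$ uniform, as in (2.1) of Atchadé and Perron (2005). With proposals from $R$, it gives the Markov kernel
$$K_R(x,\cdot)=\int K(x,y;\cdot)\,R^{n}(dy).$$
The rule is *blind* if $\Pi_RK_R=\Pi_R$ for every product probability measure $R$ with $0<R(\omega)<\infty$.

A rule need not use all its proposals. One sweep of the componentwise IMH algorithm has cost one. Compositions of blind rules are blind, and their costs add. Hence $n^*$ is the smallest cost of a blind rule with $\tau(K_Q)=1$.

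The definition excludes rules that need the density of $Q$ and rules with no deterministic bound on the number of proposals. It also excludes population methods that carry additional replicas from one iteration to the next.

### 2.2. The pool

Arrange a state $x$ and proposals $y_1,\dots,y_m$ as the rows $t_0,t_1,\dots,t_m$ of a table $t$ with $d$ columns. The *pool* $B$ is the list of the $d$ columns, each regarded as a multiset. Its *grid* consists of the $|B|=(m+1)^d$ points obtained by choosing one entry in each column, counted with multiplicity. Write $g[B]$ for the sum of a function $g$ over the grid, and set
$$\Pi_B(f)=\frac{(\omega f)[B]}{\omega[B]}.$$
We use the same notation when the columns have different lengths.

From $x\in\mathcal X_+$, the kernel $P_m$ draws $m$ proposals from $Q$ and then draws the next state from $\Pi_B$. If $X\sim\Pi$, then $\Pi_B$ is the conditional law of $X$ given $B$; see (4.1) below. The pooled rule is therefore blind, and $P_m$ is self-adjoint and positive semidefinite on $L^2(\Pi)$.

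**Theorem 2.1.** *Let $K$ be a blind rule of cost $m$. Let $X\sim\Pi$ and $Y\sim Q^m$ be independent, let $B$ be their pool, and let $X'\sim K(X,Y;\cdot)$. Let $f\in L^2(\Pi)$.*

(i) *The pairs $(X',B)$ and $(X,B)$ have the same law.*

(ii) *Suppose that $X_0=X,X_1,\dots,X_k$ are produced from $Y$ by successive blind rules of total cost $m$, and let $\hat\mu_0$ be the average of the $f(X_i)$. Then $\mathbb E(\hat\mu_0\mid B)=\Pi_B(f)$.*

(iii) *One has $\langle f,(I-K_Q)f\rangle_\Pi\le2\langle f,(I-P_m)f\rangle_\Pi$.*

The proof is in Section 4.

**Remark 2.1.**

(i) The theorem rests on the completeness of order statistics (Halmos (1946)). It says that a blind rule can only rearrange the entries within each column of the table.

(ii) By part (ii), all stationary blind samplers have the same Rao-Blackwellization, and none has a smaller variance than $\Pi_B(f)$. This is a self-normalized product-form estimator in the sense of Kuntz, Crucinio and Johansen (2022), with the initial state added to the sample.

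### 2.3. Example: a target with two modes

Let $Q$ be uniform on $\{-1,1\}^d$, with $d$ odd, and let
$$\omega(x)=\prod_j(1+x_j/2)+\prod_j(1-x_j/2).$$
Under $\Pi$, given a fair sign $\theta$, the coordinates are independent with mean $\theta/2$.

The IMH algorithm needs exponentially many proposals. Indeed, its law after $k$ steps is at most $\delta_x+kQ$, while $\Pi$ is concentrated on a set of exponentially small $Q$-measure. The componentwise algorithm is also exponentially slow, because it must cross the set $\{|\sum_jx_j|=1\}$.

Theorem 2.1 gives a lower bound for every blind rule of cost $n$. Let $f(x)$ be the sign of $\sum_jx_j$, and let $S$ be the sum of all entries of the pool. Comparing both signs with $\theta$ and using Chebyshev's inequality, we get $\mathbb P\{f(X)\ne\operatorname{sign}S\}\le4(n+2)/d$. The same bound holds for $X'$, so $\mathbb P\{f(X)\ne f(X')\}\le8(n+2)/d$. Mixing requires this probability to be at least $1/4$. Thus $n^*\ge d/32-2$.

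The pooled sampler attains this order. Let $m\ge d$ and let $q_j$ be the column means. Then $\Pi_B$ is a mixture over $\theta$ of product laws with means $(q_j+\theta/2)/(1+\theta q_j/2)$, and the mixture weights are proportional to $\prod_j(1+\theta q_j/2)$. From any starting point, the $q_j$ are independent, with means and variances $O(1/m)$. Replacing the mixture weights by $1/2$ therefore costs $O(\sqrt{d/m})$ in total variation. Averaging over $B$ then gives product laws with means $\theta/2+O(1/m)$. Hence one step with $m=Cd$ suffices.

## 3. Mixing Time Reduction via Pooling

### 3.1. General state spaces

**Theorem 3.1.** *Suppose that some blind rule $K$ of cost $n$ satisfies*
$$\sup_{x\in\mathcal X_+}\|K_Q(x,\cdot)-\Pi\|\le\tfrac14.\tag{3.1}$$
*Then $\tau(P_m)\le C\log(2d)\log(2dm)$ for every $m\ge2n$.*

The proof is in Section 4. Taking $m=2n^*$ gives the upper bound in (1.1). The lower bound holds because the pooled rule is blind.

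**Remark 3.1.**

(i) Condition (3.1) is required only at the actual proposal $Q$. If $\omega$ is bounded, sufficiently many IMH steps satisfy it, so $n^*$ is finite. The theorem says nothing when no blind rule is uniformly ergodic.

(ii) A factor $\log d$ in (1.1) is necessary. Take $\omega\equiv1$ and $Q$ uniform on $\{-1,1\}^d$, so that $n^*=1$. After $k$ pooled steps from $(1,\dots,1)$, the coordinates are independent with mean $(m+1)^{-k}$. Mixing forces $(m+1)^{-k}=O(d^{-1/2})$, and hence $mk\ge\frac12\log_2d-O(1)$. We do not know whether the second logarithm is needed on general spaces.

The main step is an entropy inequality. Write $\mathrm{KL}$ for relative entropy. Call a probability measure $\nu$ *$\kappa$-spread* if, for every set $S$ of coordinates, the marginals satisfy $\nu_S\le\kappa^{|S|}Q_S$.

**Proposition 3.1.** *Suppose that a blind rule $K$ of cost $n$ satisfies $\|K_Q(x,\cdot)-\Pi\|\le1/2$ for all $x\in\mathcal X_+$. Let $\kappa\ge2$ be an integer and put $c_0=34+16\log(nd\kappa)$. Then, for $m\ge2n$ and every $\kappa$-spread $\nu$ with $\mathrm{KL}(\nu\|\Pi)<\infty$,*
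$$\mathrm{KL}(\nu P_m\|\Pi)\le(1-c_0^{-1})\,\mathrm{KL}(\nu\|\Pi)+1 .$$

The proof is in Section 4, and the idea is as follows. Since $K$ only rearranges the table, whatever the pool reveals about $\nu$ must still be present in the rearranged table. If $K$ mixes, the new state alone reveals almost nothing, so the information sits in the leftover entries given that state. In equilibrium these entries are independent, however complicated $\Pi$ may be. We can therefore use entropy inequalities for product measures to show that further proposals dilute the information.

Passing from mixing to a static inequality in this way is analogous to the argument of Otto and Villani (2000) for diffusions. The additional difficulty here is that information stored in the exact values of a few entries cannot be diluted. It has to be bounded separately.

### 3.2. Finite state spaces

On finite spaces this difficulty disappears. We then obtain a comparison for relative entropy that holds for each initial law and needs no mixing assumption.

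**Theorem 3.2.** *Suppose that each $\mathcal X_j$ is finite and that $Q_j$ gives mass at least $b>0$ to each point. Let $K$ be any blind rule of cost $n$, and let $m\ge2n$.*

(i) *For every probability measure $\nu$ on $\mathcal X_+$,*
$$\mathrm{KL}(\nu\|\Pi)-\mathrm{KL}(\nu P_m\|\Pi)\ \ge\ \frac{\mathrm{KL}(\nu\|\Pi)-\mathrm{KL}(\nu K_Q\|\Pi)}{42\log(e/b)} .$$

(ii) *If (3.1) holds and $\Pi_{\min}=\min_{x\in\mathcal X_+}\Pi(\{x\})$, then*
$$\tau(P_m)\le C\log(e/b)\,\log\{2+\log(1/\Pi_{\min})\}.$$

The proof is in Section 4.

**Remark 3.2.** The constant in (i) does not depend on $d$, $\omega$ or $n$. For fixed $b$, a pooled step with two proposals thus dissipates at least a fixed fraction of the entropy dissipated by a componentwise sweep, whatever the order of the scan. If also $\log(1/\Pi_{\min})$ is at most polynomial in $d$, part (ii) reduces the factor in (1.1) to $O(\log d)$. This is sharp by Remark 3.1(ii).

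### 3.3. Example: a target with hard constraints

Take a graph with $d$ vertices and maximum degree $\Delta\ge1$. Let each $Q_j$ be uniform on $q\ge3\Delta$ colours, and let $\omega$ be the indicator of proper colourings. The random-scan componentwise IMH algorithm is the chain of Jerrum (1995). He shows that, for $q>2\Delta$, it is within $\varepsilon$ of $\Pi$ after $\lceil q(q-2\Delta)^{-1}d\log(d/\varepsilon)\rceil$ updates from any proper colouring.

Run this chain with $\varepsilon=1/8$, skipping every visit to a vertex after its $n$th visit. The result is a blind rule of cost $n$. By a Chernoff bound, for $n=\lceil C\log(2d)\rceil$ the probability of skipping any visit is at most $1/8$. Hence (3.1) holds.

The pooled sampler gives each vertex a list made of its current colour and $2n$ random colours. It then draws a proper colouring uniformly from the lists, counting multiplicities. By Theorem 3.1 it mixes in $O(\log^2(2d))$ iterations with lists of length $O(\log(2d))$, however large $\Delta$ and $q$ are.

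## 4. Proofs

We normalize $\omega$ so that $Q(\omega)=1$. Let $\mathbb E_0$ denote expectation for a table with independent entries, those in column $j$ having law $Q_j$. Averaging over permutations within columns gives
$$\mathbb E_0\{g(t_0)\psi(B)\}=\mathbb E_0\{g[B]\,\psi(B)\}/|B|\tag{4.1}$$
for nonnegative $g$ and $\psi$. This also holds for columns of unequal lengths. It shows that $\Pi_B$ is the law of $X$ given $B$ when $X\sim\Pi$.

**Proof of Theorem 2.1.** Let $\mathcal S$ be the group that permutes the $m+1$ entries of each column separately. Fix a table $t$ and a measurable set $A$. For numbers $r_{ij}>0$, put $R_j=\sum_ir_{ij}\delta_{t_{ij}}$ and $R=\bigotimes_jR_j$. Blindness, applied to the normalization of $R$, gives
$$\int\omega(x)\{K(x,y;A)-\mathbf 1_A(x)\}\,R^{m+1}(dx,dy)=0 .$$
This also holds, trivially, if $R(\omega)=0$. The left side is a polynomial in the $r_{ij}$, so its coefficient of $\prod_{i,j}r_{ij}$ vanishes. That is,
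$$\sum_{s\in\mathcal S}\omega((st)_0)\,K(st;A)=\sum_{s\in\mathcal S}\omega((st)_0)\,\mathbf 1_A((st)_0).\tag{4.2}$$
Multiplying by $\psi(B)$ and applying $\mathbb E_0$ proves (i).

Each $X_i$ in (ii) is the output of a blind rule of cost $m$, so (ii) follows from (i). Finally, (i) and the triangle inequality about $\Pi_B(f)$ give
$$\mathbb E\{f(X)-f(X')\}^2\le4\,\mathbb E\operatorname{Var}(f(X)\mid B)=4\langle f,(I-P_m)f\rangle_\Pi .\tag{4.3}$$
The left side equals $2\langle f,(I-K_Q)f\rangle_\Pi$, which proves (iii). ∎

We record two more consequences of (4.2). Taking for $A$ the complement of the grid shows that, from any $x\in\mathcal X_+$, the output of a blind rule lies in the grid. Integrating (4.2) shows that the measure $\omega R$ is $K_R$-invariant for every product probability measure $R$, even if $R(\omega)=\infty$.

**The rearranged table.** Let $K$ be blind of cost $n$. Let $X\sim\nu$, where $G=d\nu/d\Pi$ and $L=\mathrm{KL}(\nu\|\Pi)<\infty$. Put $t=(X,Y)$ with an independent $Y\sim Q^n$, and draw $X'\sim K(t;\cdot)$. Choose $s\in\mathcal S$ uniformly subject to $(st)_0=X'$, and write $t'=st=(X',Y')$. We call one of the $nd$ cells of $Y'$ *old* if its entry came from row $0$ of $t$, and *new* otherwise.

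If $\nu=\Pi$, then $t'\sim\Pi\otimes Q^n$. This follows from Theorem 2.1(i), since in both tables the remaining entries are in uniform random order given row $0$ and the pool. For general $\nu$, the law of $(t,t')$ has density $G(X)$ with respect to its law when $\nu=\Pi$.

Let $B_m$ be the pool of $X$ and $m$ proposals. By (4.1), its law has density $H_m=\Pi_{B_m}(G)$ with respect to its law when $\nu=\Pi$. Define
$$D_m=\mathbb E\log\{G(X)/H_m\}=L-\mathbb E\log H_m .$$
Here $\mathbb E\log H_m$ is the relative entropy between the two laws of $B_m$. The data processing inequality shows that $D_m$ is nonnegative and nondecreasing in $m$, and that
$$\mathrm{KL}(\nu P_m\|\Pi)\le L-D_m.\tag{4.4}$$
It remains to bound $D_{2n}$ from below. We use two lemmas, the first of which is standard (see Raginsky (2016)).

**Lemma 4.1.** *Let $\mu_1,\dots,\mu_k$ be probability measures and $N_1,\dots,N_k$ kernels such that $\mathrm{KL}(\lambda N_i\|\mu_iN_i)\le\theta\,\mathrm{KL}(\lambda\|\mu_i)$ for all $\lambda$ and $i$. Then the same inequality holds for $\bigotimes\mu_i$ and $\bigotimes N_i$, for every law $\lambda$ on the product space.*

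*Proof.* Let $I\sim\lambda$ and let $V$ be the output. By the chain rule, the relative entropy of $V$ is
$$\sum_i\mathbb E\,\mathrm{KL}\{\mathcal L(V_i\mid V_{<i})\|\mu_iN_i\}\le\theta\sum_i\mathbb E\,\mathrm{KL}\{\mathcal L(I_i\mid V_{<i})\|\mu_i\}.$$
The variables $I_i$ and $V_{<i}$ are independent given $I_{<i}$. By convexity, replacing $V_{<i}$ by $I_{<i}$ can only increase the right side, which then equals $\theta\,\mathrm{KL}(\lambda\|\bigotimes\mu_i)$. ∎

Now let $(X',Y')$ have any density $p$ with respect to $\Pi\otimes Q^n$, of finite relative entropy. To each cell of $Y'$ in column $j$, attach a sequence of *auxiliary draws* from $Q_j$, all independent of each other and of everything else. The *$r$-bag* of a cell is the multiset made of its entry and its first $r-1$ auxiliary draws.

Let $J_r$ be the relative entropy of $X'$ together with all the $r$-bags, with respect to their law when $p\equiv1$. The corresponding likelihood ratio $\bar p_r$ is the average of $p(X',\cdot)$ over the $r^{nd}$ ways of taking one element from each bag. By data processing, $J_r$ is nonincreasing in $r$.

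**Lemma 4.2.** *For every integer $a\ge2$, $J_1-J_a\le c_a(J_1-J_2)$, where $c_a=12+4\log a$.*

*Proof.* We first treat a single cell. This part is a form of the logarithmic Sobolev inequality for the complete graph (Diaconis and Saloff-Coste (1996)). For $u\ge0$,
$$(\sqrt u-1)^2\le u\log u-u+1\le(3+\log^+u)(\sqrt u-1)^2.\tag{4.5}$$
To see this, put $v=\sqrt u$. The lower bound follows from $\log v\ge1-1/v$. For $v\le1$, the upper bound follows from $\log v\le v-1$. For $v\ge1$, write $v^2\log v=(v-1)^2\log v+(2v-1)\log v$ and use $\log v\le(v-1/v)/2$ in the last term.

Let $I$ have density $\varphi$ with respect to the uniform law on $\{1,\dots,a\}$, so that $\varphi\le a$. Let $V$ be the unordered pair made of $I$ and a uniformly chosen other index. Write $\operatorname{Ent}\varphi=E\varphi\log\varphi-E\varphi\log E\varphi$ under the uniform law. By (4.5),
$$\operatorname{Ent}\varphi\le(3+\log a)\,E(\sqrt\varphi-1)^2\le2(3+\log a)\operatorname{Var}\sqrt\varphi .$$
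The relative entropy lost in passing from $I$ to $V$ is the average, over pairs $\{i,i'\}$, of the entropy of $\varphi$ restricted to the pair. By the lower bound in (4.5) and homogeneity, each such entropy is at least $(\sqrt{\varphi_i}-\sqrt{\varphi_{i'}})^2/4$. The average is therefore at least $\frac12\operatorname{Var}\sqrt\varphi\ge c_a^{-1}\operatorname{Ent}\varphi$. So the kernel $I\mapsto V$ satisfies the hypothesis of Lemma 4.1 with $\theta=1-c_a^{-1}$.

Next, list each $a$-bag in uniform random order, and let $\mathcal G$ consist of $X'$ and these lists. For a cell $e$, let $I_e$ be the position of its entry in its list. Let $V_e$ be the unordered pair of positions of its $2$-bag. The likelihood ratios of $\mathcal G$, $(\mathcal G,V)$ and $(\mathcal G,I)$ are $\bar p_a$, $\bar p_2$ and $p$, respectively.

When $p\equiv1$, the vector $I$ is uniform given $\mathcal G$. Under both laws, $V$ is obtained from $I$ by applying the kernel above to each cell independently. The chain rule and Lemma 4.1, applied given $\mathcal G$, yield $J_2-J_a\le(1-c_a^{-1})(J_1-J_a)$. ∎

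**Proof of Theorem 3.2.** Let $p$ be the density of the rearranged table, and put $L'=\mathrm{KL}(\nu K_Q\|\Pi)$. By data processing, $J_1\le L$. Merging $X'$ and the $2$-bags column by column gives a pool of $X$ and $2n$ proposals. Hence $J_2\ge L-D_{2n}$.

Take $a=\lceil8/b\rceil$. If a single entry has density $\varphi$ with respect to $Q_j$, then $\varphi\le1/b$. The likelihood ratio of its $a$-bag is an average of $a$ values of $\varphi$. Bounding relative entropy by the $\chi^2$ divergence and using (4.5), we find that the bag has relative entropy at most
$$\frac{Q_j\{(\varphi-1)^2\}}{a}\le\frac{4}{ab}\,Q_j\{(\sqrt\varphi-1)^2\}\le\frac12\,Q_j(\varphi\log\varphi).$$
Lemma 4.1, applied given $X'$, shows that $J_a-L'\le(J_1-L')/2$. Together with Lemma 4.2, this gives
$$D_{2n}\ge(L-J_1)+(J_1-J_2)\ge(L-J_1)+\frac{J_1-L'}{2c_a}\ge\frac{L-L'}{2c_a}.$$
Since $2c_a\le24+8\log(9/b)\le42\log(e/b)$, part (i) follows from (4.4).

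If any two rows of a stochastic matrix are within $\delta$ in total variation, the matrix contracts relative entropy by the factor $\delta$ (Cohen et al. (1993)). Under (3.1) we thus have $L'\le L/2$ for every $\nu$. Part (ii) follows by iterating (i) from $L\le\log(1/\Pi_{\min})$ and using Pinsker's inequality. ∎

**Proof of Proposition 3.1.** Write $D=D_{2n}$. By (4.4), it is enough to prove that $L\le c_0(D+1)$.

*Step 1: conditioning on success.* The measure $\lambda_x=K_Q(x,\cdot)\wedge\Pi$ has mass at least $1/2$. After constructing the rearranged table, use an independent uniform variable to declare a success with probability
$$\frac{1}{2\lambda_X(\mathcal X)}\,\frac{d\lambda_X}{dK_Q(X,\cdot)}(X'),$$
where the derivative is taken in a jointly measurable version. Given $X$, success has probability exactly $1/2$.

Let $\mathbb P^*$ be the law conditional on success. Then $\mathbb P^*\le2\mathbb P$. Under $\mathbb P^*$, the state $X$ still has law $\nu$, and the law of $(X,X')$ is at most $2\,\nu\otimes\Pi$.

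Let $p$ be the density of $(X',Y')$ under $\mathbb P^*$, and define $J_r$ from this $p$. Under $\mathbb P^*$, the density of $(t,t')$ with respect to its unconditioned stationary law is at most $2G(X)$. Therefore
$$J_1\le L+\log2.\tag{4.6}$$

Let $B_n$ be the pool of $t$, and form $B_{2n}$ by adding the first auxiliary draw of each cell. For $r\in\{n,2n\}$, we have $\mathbb E\{H_r/G(X)\}\le1$. Since $\log^+u\le u/e$, it follows that $\mathbb E\log^+\{G(X)/H_r\}\le D+1/e$. Using $\mathbb P^*\le2\mathbb P$, we obtain
$$\mathbb E^*\log H_r\ge L-2D-1,\qquad r\in\{n,2n\}.\tag{4.7}$$

We shall use Gibbs' inequality, $\lambda(\log\Xi)\le\mathrm{KL}(\lambda\|\mu)+\log\mu(\Xi)$ for $\Xi\ge0$. The variable $H_{2n}$ is a function of $X'$ and the $2$-bags, and it has mean one when $p\equiv1$. Hence
$$J_2\ge L-2D-1.\tag{4.8}$$

*Step 2: large bags carry little information.* Put $w=1/(nd\kappa)$ and $a=w^{-2}$. We claim that
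$$J_a\le2D+9.\tag{4.9}$$

For a set $T$ of cells, let $p_T(x',y_T)$ be the integral of $p$ over the entries outside $T$. Group the terms of $\bar p_a$ according to the set $T$ of cells at which the original entry is selected. Jensen's inequality over the auxiliary draws gives
$$J_a=\mathbb E^*\log\bar p_a\le\mathbb E^*\log\sum_Ta^{-|T|}p_T(X',Y'_T).\tag{4.10}$$
This expansion by overlaps is the one used in proofs of the spread lemma (Mossel, Niles-Weed, Sun and Zadik (2022)).

Write $B=B_n$ and $H=H_n$. For a set $U$ of cells, let $B\setminus U$ be the pool with those entries removed, and put $H^U=\Pi_{B\setminus U}(G)$. Define
$$\begin{aligned}
\Xi_1&=\sum_{O\text{ old}}w^{|O|}\,p_O,\\
\Xi_2&=\sum_{O\cap U=\emptyset}w^{|O|+|U|}\,\frac{p_{O\cup U}}{p_O}\,H^U,\\
\Xi_3&=\sum_{U\text{ new}}w^{|U|}\,\frac{H}{H^U}.
\end{aligned}$$
The first sum is over sets of old cells, the second over all pairs of disjoint sets of cells, and the third over sets of new cells. A ratio $p_{O\cup U}/p_O$ is read as zero unless $0<p_O<\infty$.

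Almost surely under $\mathbb P^*$, each $p_O$ is positive and finite. If $U$ is new, then $H^U>0$, because the grid of $B\setminus U$ contains $X$. Split $T$ into its old part $O$ and its new part $U$. The product of the corresponding terms of $\Xi_1$, $\Xi_2$ and $\Xi_3$ is $Ha^{-|T|}p_T$. Consequently,
$$\sum_Ta^{-|T|}p_T\le\Xi_1\Xi_2\Xi_3/H.\tag{4.11}$$
We bound the three factors in turn.

An old set $O$ has at most one cell in each column, and its entries are the corresponding coordinates of $X$. Enlarge $\Xi_1$ to a sum over all sets $O$ with at most one cell per column, evaluating $p_O$ at $X'$ and these coordinates of $X$. The law of $(X,X')$ is at most $2\,\nu\otimes\Pi$, the measure $\nu$ is $\kappa$-spread, and $p_O$ is a probability density. Each $p_O$ in the enlarged sum thus has mean at most $2\kappa^{|O|}$, and
$$\mathbb E^*\Xi_1\le2(1+n\kappa w)^d\le2e.\tag{4.12}$$

The factor $\Xi_2$ is a function of $(X',Y')$ alone. Consider its mean under $\Pi\otimes Q^n$. Neither $p_O$ nor $H^U$ depends on $y_U$, and $p_{O\cup U}/p_O$ integrates to at most one over $y_U$. Also, $H^U$ has mean $\Pi(G)=1$ by (4.1). So the mean of $\Xi_2$ is at most $(1+2w)^{nd}\le e^2$. Gibbs' inequality gives
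$$\mathbb E^*\log\Xi_2\le J_1+2.\tag{4.13}$$

The new cells of $Y'$ come from distinct cells of $Y$. We may therefore enlarge $\Xi_3$ to a sum over all sets $U$ of cells of $Y$ in the original table. Put $g=\omega G$. Since $\omega[B\setminus U]\le\omega[B]$, we have $H/H^U\le g[B]/g[B\setminus U]$. For fixed $U$, apply (4.1) to the entries outside $U$, given those in $U$. This yields
$$\mathbb E\,\frac{g[B]}{g[B\setminus U]}=\mathbb E_0\Big\{g(t_0)\,\frac{g[B]}{g[B\setminus U]}\Big\}\le\frac{\mathbb E_0\,g[B]}{|B\setminus U|}=\frac{|B|}{|B\setminus U|}\le2^{|U|}.$$
Here the integrand is read as zero when $g[B\setminus U]=0$. The last inequality holds because row $0$ is never removed, so each removal at most halves a column. Hence
$$\mathbb E^*\Xi_3\le2(1+2w)^{nd}\le2e^2.\tag{4.14}$$

Combine (4.10)–(4.14), using Jensen's inequality for $\Xi_1$ and $\Xi_3$. We get
$$J_a\le J_1-\mathbb E^*\log H+5+2\log2 .$$
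By (4.6) and (4.7), this is at most $2D+6+3\log2$, which proves (4.9).

*Step 3: conclusion.* By (4.6) and (4.8), $J_1-J_2\le2D+2$. Now (4.8), Lemma 4.2 and (4.9) give
$$L\le J_1+2D+1\le J_a+c_a(2D+2)+2D+1\le(2c_a+10)(D+1).$$
Finally, $2c_a+10=34+16\log(nd\kappa)=c_0$. ∎

**Proof of Theorem 3.1.** A point mass need not be spread, and it may have infinite relative entropy. We deal with this by giving the proposal small atoms at the coordinates of the starting point. Blindness ensures that $K$ remains valid after this change.

*Step 1: reaching a state of reasonable weight.* Let $\omega_*\in(0,\infty)$ be a median of $\omega$ under $\Pi$, and put
$$\Gamma=\{x:\ \omega(x)\ge\tfrac12\,\omega_*(m+1)^{-d}\}.$$
From any state in $\mathcal X_+$, apply $K$ to the first $n$ of the $m$ proposals. Its output lies in the grid and, by (3.1), has weight at least $\omega_*$ with probability at least $1/4$. Thus $\omega[B]\ge\omega_*$ with probability at least $1/4$. The grid points outside $\Gamma$ have total weight at most $\omega_*/2$. It follows that
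$$P_m(z,\Gamma)\ge1/8\qquad\text{for all }z\in\mathcal X_+.\tag{4.15}$$

*Step 2: perturbing the proposal.* Fix $x\in\Gamma$ and an integer $k\ge1$, to be chosen below. Put
$$\alpha=\frac1{100kmd},\qquad R_j=(1-\alpha)Q_j+\alpha\delta_{x_j},\qquad\beta=nd\alpha\le\frac1{200}.$$
Then $\|K_R(z,\cdot)-K_Q(z,\cdot)\|\le\beta$ for all $z$. For $A=\{\omega\le\omega_*\}$ and $z\in\mathcal X_+$, this gives $K_R(z,A)\ge1/4-\beta\ge1/5$. Since $\omega R$ is $K_R$-invariant,
$$0<R(\omega)\le5\,(\omega R)(A)\le5\omega_* .\tag{4.16}$$
In particular, $\Pi_R$ is well defined.

By (3.1), $K_Q$ contracts total variation by the factor $1/2$ on $\mathcal X_+$. Therefore
$$\|\Pi_R-\Pi\|=\|\Pi_RK_R-\Pi K_Q\|\le\beta+\tfrac12\|\Pi_R-\Pi\|,$$
and so
$$\|\Pi_R-\Pi\|\le2\beta\le\tfrac1{100},\qquad\sup_{z\in\mathcal X_+}\|K_R(z,\cdot)-\Pi_R\|\le\tfrac14+3\beta\le\tfrac13.\tag{4.17}$$
Let $\tilde P$ be the pooled kernel with $m$ proposals from $R$, and let $\nu_i=\tilde P^i(x,\cdot)$. Coupling the proposals gives
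$$\|\nu_k-P_m^k(x,\cdot)\|\le kmd\alpha=\tfrac1{100}.\tag{4.18}$$

*Step 3: reducing the entropy.* For $i\le k$, coordinate $j$ of a draw from $\nu_i$ is either $x_j$ or one of $km$ independent draws from $R_j$. By a union bound,
$$(\nu_i)_S\le\bigotimes_{j\in S}(\delta_{x_j}+kmR_j)\le(\alpha^{-1}+km)^{|S|}R_S.$$
Hence $\nu_i$ is $\kappa$-spread relative to $R$, with $\kappa=101kmd$.

By (4.17), Proposition 3.1 applies with $R$ in place of $Q$. With $L_i=\mathrm{KL}(\nu_i\|\Pi_R)$, it gives $L_{i+1}\le(1-c_0^{-1})L_i+1$ for $i\le k$. By (4.16) and the definition of $\Gamma$,
$$L_0=-\log\Pi_R(\{x\})\le\log10+d\log\{(m+1)/\alpha\}\le dc_0 .$$
Thus $L_{k_1}\le2c_0$ for $k_1=\lceil c_0\log d\rceil$, provided that $k_1\le k$.

*Step 4: finishing with the spectral gap.* Let $f\in L^2(\Pi_R)$ have median $\bar f$, let $X\sim\Pi_R$, and let $X'\sim K_R(X,\cdot)$. By (4.17), each of the events $\{f(X')\le\bar f\}$ and $\{f(X')\ge\bar f\}$ has probability at least $1/6$ given $X$. So
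$$\mathbb E\{f(X)-f(X')\}^2\ge\tfrac16\,\mathbb E\{f(X)-\bar f\}^2\ge\tfrac16\operatorname{Var}_{\Pi_R}f.$$
Regard $K$ as a rule of cost $m$. By (4.3) and the positivity of $\tilde P$, the norm of $\tilde P$ on centred functions is at most $1-1/24$.

Let $G=d\nu_{k_1}/d\Pi_R$ and $M=20(2c_0+1)$. Since $\nu_{k_1}(\log^+G)\le L_{k_1}+1$, Markov's inequality gives $\nu_{k_1}(G>e^M)\le1/20$. The function $G\mathbf 1_{\{G\le e^M\}}$ has norm at most $e^{M/2}$ in $L^2(\Pi_R)$. With $k_2=\lceil12M\rceil+72$, we obtain
$$\|\nu_{k_1+k_2}-\Pi_R\|\le\tfrac1{20}+e^{M/2-k_2/24}\le\tfrac1{10}.$$

We have $k_1+k_2\le C_1\log(2d)\log(2kmd)$ for an absolute constant $C_1$. Choose $k=\lceil C_2\log(2d)\log(2dm)\rceil$. For large $C_2$, $\log(2kmd)=O(\log C_2)\log(2dm)$. A sufficiently large absolute constant $C_2$ therefore ensures that $k_1+k_2\le k$. By (4.17) and (4.18),
$$\|P_m^k(x,\cdot)-\Pi\|\le\tfrac1{10}+\tfrac2{100}<\tfrac18\qquad\text{for all }x\in\Gamma.$$
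By (4.15), a chain started anywhere in $\mathcal X_+$ misses $\Gamma$ during its first $16$ steps with probability at most $(7/8)^{16}<1/8$. The distance to $\Pi$ is nonincreasing in time, so the strong Markov property gives $\tau(P_m)\le k+16$. ∎
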